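\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\usepackage{amsmath}
\usepackage{amssymb}

\title{\LARGE \bf
A short proof of the Aronna--Bliman error bounds\\ for an SIR-SI interval observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Aronna and Bliman obtained error bounds for an interval observer of an SIR-SI model with uncertain transmission rates and measured host incidence. The bounds hold for initial estimates that enclose the state and for nonnegative gains obeying an estimate-dependent law. A short, self-contained proof is given here. It consists of a sign check on the faces of one polyhedron, followed by one scalar identity, and it covers both halves of the observer at once. The weights, rates and error terms are the original ones, and one of the original conditions on the gains is not needed.
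\end{abstract}

\section{Introduction}

Diseases such as dengue pass back and forth between a host population and a population of insects, the vectors. Surveillance records the new human cases, but not how many hosts are still susceptible or how many vectors are infected. These quantities have to be reconstructed from a model, such as the SIR-SI model \cite{EV}, whose transmission rates change with the season and are only roughly known. {\em Interval observers} \cite{GRH} suit this situation, since they return a lower and an upper estimate of each variable.

Aronna and Bliman \cite{AB} built such an observer for the SIR-SI model; a related construction for the SIR model is in \cite{BB}. Their main result \cite[Theorem 2]{AB} bounds a weighted sum of the estimation errors. Its proof, the only one we know of, has five stages. The state is shown to remain admissible (Lemma 1 there), and then the estimates to remain nonnegative (Lemma 2). The error equations are rewritten as linear systems with state-dependent $3\times3$ matrices, which the first two stages show to be Metzler (Lemma 3). Positivity of these systems gives the ordering of the estimates (Theorem 1). Finally, a linear Lyapunov inequality is verified for the matrices.

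We prove the same result in two steps, with no error matrices and no preliminary bounds on the state or on the estimates. First, all the order relations are taken together as the definition of {\em one polyhedron}. When one face is tested, the other inequalities hold by hypothesis, so nothing has to be proved beforehand, and the sign of the derivative can be read off the nonlinear equations. Second, the error equations are {\em added before any product is expanded}. The two output injections then merge into one term, and the bound follows from a scalar identity.

The observer, the gain law and the Lyapunov function are those of \cite{AB}, and so are the two coefficient inequalities that end the proof. The face test is Nagumo's invariance criterion \cite{Nagumo}, which we prove by the classical distance argument \cite{Brezis,Redheffer}. Obtaining enclosures from inequalities on faces goes back to M\"uller \cite{Muller}; see \cite{HB} for its use with interval observers. A joint invariant set for the state and its estimates also appears, for linear systems, in \cite{ORT}. Our contribution is the shorter derivation.

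Sections \ref{se2} and \ref{se3} present the model, the assumptions and the invariance criterion. Section \ref{se4} defines the observers and states their ordering property. The error bounds (Theorem \ref{th2}) are in Section \ref{se5}, and Section \ref{se6} concludes. The Appendix contains the three proofs.

\section{Statement of the problem}
\label{se2}

Let $S$, $H$ and $I$ be the proportions of susceptible hosts, infective hosts and infective vectors. The model is
\begin{subequations}
\label{model}
\begin{align}
\dot S &= \mu_h(1-S)-y, \qquad y=a(t)SI,\\
\dot H &= y-(\mu_h+\gamma)H,\\
\dot I &= b(t)(1-I)H-\mu_v I.
\end{align}
\end{subequations}
Here $\mu_h,\mu_v$ are the host and vector mortality rates, $\gamma$ is the recovery rate, and $a,b$ are the transmission rates. In \cite{AB}, the quantities $S,H,I,a,b$ are called $S_h,I_h,I_v,\beta_{vh},\beta_{hv}$.

Only the incidence $y$ is measured. {\em The problem is to enclose $S,H,I$ between estimates computed from $y$, and to bound the resulting errors.}

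\section{Model assumptions and an invariance property}
\label{se3}

Throughout, $\gamma>0$ and $0<\mu_h<\mu_v$. The transmission rates have known bounds: for all $t\geq0$,
\begin{equation}
\label{rates}
0\leq a^-\leq a\leq a^+,\qquad 0\leq b^-\leq b\leq b^+.
\end{equation}
These six functions of time are measurable and locally bounded. A {\em solution} of a differential equation is a locally absolutely continuous function on $[0,\infty)$ that satisfies it almost everywhere.

The following form of Nagumo's criterion is proved in Appendix A.

\begin{lemma}[Invariance of a polyhedron]
\label{le1}
Let $K\subset\mathbb R^n$ be defined by finitely many inequalities $p_j\cdot x\geq q_j$. Assume that on each ball, $f(t,\cdot)$ has a Lipschitz constant that is locally integrable in $t$. Assume also that, for all $j$ and $t\geq0$,
\[
z\in K,\quad p_j\cdot z=q_j\quad\Longrightarrow\quad p_j\cdot f(t,z)\geq0 .
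\]
Then every solution of $\dot x=f(t,x)$ with $x(0)\in K$ stays in $K$.
\hfill$\square$
\end{lemma}

\section{Observers: definition and ordering property}
\label{se4}

In any formula with $\pm$ or $\mp$, one takes either all the upper signs or all the lower signs. The two observers are
\begin{subequations}
\label{obs}
\begin{align}
\dot S^\mp &= \mu_h(1-S^\mp)-y+k_\pm(y-a^\pm S^\mp I^\pm),\\
\dot H^\pm &= y-(\mu_h+\gamma)H^\pm,\\
\dot I^\pm &= b^\pm(1-I^\pm)H^\pm-\mu_vI^\pm \nonumber\\
&\qquad+\ell_\pm(y-a^\mp S^\mp I^\pm).
\end{align}
\end{subequations}
The upper signs give system (5) of \cite{AB} and the lower signs give system (6), with $k_\pm=k_S^\mp$ and $\ell_\pm=k_v^\pm$.

We fix a solution of \eqref{model}, \eqref{obs}. The gains may depend on the estimates. Along this solution they are functions of time, which we assume to be locally integrable.

For each choice of sign, define the errors
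\[
e_S=\pm(S-S^\mp),\quad e_h=\pm(H^\pm-H),\quad e_v=\pm(I^\pm-I).
\]
Subtracting the equations gives
\begin{subequations}
\label{err}
\begin{align}
\dot e_S &= -\mu_he_S\pm k_\pm(a^\pm S^\mp I^\pm-aSI),\\
\dot e_h &= -(\mu_h+\gamma)e_h,\\
\dot e_v &= -\mu_ve_v\pm\big[b^\pm(1-I^\pm)H^\pm-b(1-I)H\big]\nonumber\\
&\qquad\pm\ell_\pm(aSI-a^\mp S^\mp I^\pm).
\end{align}
\end{subequations}

\begin{theorem}[Ordering of the state and the estimates]
\label{th1}
Let $k_\pm,\ell_\pm\geq0$. If the inequalities
\begin{equation}
\label{K}
\begin{gathered}
S\geq0,\qquad I\leq1,\qquad S^-\leq S\leq S^+,\\
0\leq H^-\leq H\leq H^+,\qquad 0\leq I^-\leq I\leq I^+
\end{gathered}
\end{equation}
hold at $t=0$, they hold for all $t\geq0$.
\hfill$\square$
\end{theorem}

The proof is in Appendix B.

\section{Observers: error bounds}
\label{se5}

Fix positive numbers $\omega_\pm$ and $\varepsilon_\pm$. Following \cite{AB}, set
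\begin{align}
M_\pm &:= \mu_v-\mu_h+b^\pm H^\pm,\nonumber\\
\xi_\pm &:= \min\left\{\frac{\gamma-\varepsilon_\pm}{I^\pm};\ \frac{M_\pm}{S^+/\omega_\pm+I^\pm}\right\},\label{xi}\\
\rho_\pm &:= \frac{\omega_\pm}{\varepsilon_\pm}\,\sup_{t\geq0}\,b^\pm(t)\big(1-I^-(t)\big).\label{rho}
\end{align}
A quotient with zero denominator is left out of the minimum. The Lyapunov functions, their rates and the uncertainty terms are
\begin{align*}
V_\pm &:= e_S+\rho_\pm e_h+\omega_\pm e_v,\qquad \delta_\pm:=\mu_h+\xi_\pm I^\pm,\\
F_\pm &:= (k_\pm+\omega_\pm\ell_\pm)(a^+-a^-)SI\\
&\qquad+\omega_\pm(b^+-b^-)(1-I)H.
\end{align*}

\begin{theorem}[Error bounds of Aronna and Bliman]
\label{th2}
Assume that \eqref{K} holds at $t=0$, that $\rho_\pm$ are finite, and that the gains are nonnegative and satisfy
\begin{equation}
\label{gain}
k_\pm a^\pm-\omega_\pm\ell_\pm a^\mp=\xi_\pm\qquad (t>0).
\end{equation}
Then, for both signs and all $t\geq0$,
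\begin{multline}
\label{bound}
0\leq V_\pm(t)\leq e^{-\int_0^t\delta_\pm(s)\,ds}\,V_\pm(0)\\
+\int_0^te^{-\int_s^t\delta_\pm(\tau)\,d\tau}F_\pm(s)\,ds .
\end{multline}
Moreover, if $b^\pm(t)>0$ for some $t>0$, then $\rho_\pm>0$, so $V_\pm$ is positive definite on the cone of nonnegative errors.
\hfill$\square$
\end{theorem}

The proof is in Appendix C. Inequalities \eqref{bound} are those of \cite[Theorem 2]{AB}, with the same $V$, $\rho$, $\delta$ and $F$. We have spelled out some conventions that are tacit in that statement. The rates and gains have the regularity needed for the equations to make sense, the rate bounds are nonnegative, and the proportion $I(0)$ is at most $1$. The weights $\rho_\pm$ are finite, which is automatic when $b^+$ is bounded. Definiteness presupposes that $b^\pm\not\equiv0$, since otherwise \eqref{rho} gives $\rho_\pm=0$.

\begin{remark}[On the omitted gain condition]
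In \cite{AB} it is also assumed that $S^-(0)\geq0$ and that, for some $\varepsilon_1,\varepsilon_2>0$,
\begin{equation}
\label{extra}
\mu_h+(k_\pm-1)y\geq\varepsilon_1\quad\text{whenever } S^\mp\leq\varepsilon_2 .
\end{equation}
Theorems \ref{th1} and \ref{th2} use neither assumption. If both are made, then almost everywhere on the set where $S^-<0$,
\[
\dot S^-=\mu_h+(k_+-1)y-(\mu_h+k_+a^+I^+)S^->0 .
\]
Hence $S^-$ stays nonnegative, which is the only conclusion of \cite[Theorem 1]{AB} not contained in \eqref{K}. Without \eqref{extra}, one can report $\max\{S^-,0\}$ as the lower estimate of $S$.
\hfill$\square$
\end{remark}

\section{Conclusion}
\label{se6}

For enclosing initial estimates and nonnegative gains satisfying \eqref{gain}, the error bounds of \cite{AB} follow from the invariance of one polyhedron and from one identity for $\dot V$. The argument needs neither a linear representation of the error dynamics nor condition \eqref{extra}.

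\appendix

\subsection{Proof of Lemma \ref{le1}}

Fix $T>0$. The function $d(t)=\operatorname{dist}(x(t),K)$ is absolutely continuous on $[0,T]$. The points $x(t)$, $t\leq T$, and their nearest points in $K$ lie in one ball. Let $L(t)$ be the Lipschitz constant of $f(t,\cdot)$ on that ball.

Take $t<T$ at which $\dot d$ exists and $\dot x=f(t,x)$, and let $z\in K$ be nearest to $x(t)$. For small $h>0$ we have $z+hf(t,z)\in K$: the constraints that are active at $z$ are preserved by hypothesis, and the others are strict at $z$. Therefore
\begin{align*}
d(t+h)&\leq|x(t+h)-z-hf(t,z)|\\
&\leq(1+hL(t))\,d(t)+o(h).
\end{align*}
Thus $\dot d\leq Ld$ almost everywhere. Since $d(0)=0$, Gronwall's lemma gives $d\equiv0$.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th1}}

With the gains viewed as functions of time, \eqref{model} and \eqref{obs} form a polynomial system in $\mathbb R^9$ with locally integrable coefficients. We apply Lemma \ref{le1} to the polyhedron $K$ defined by \eqref{K}. At every point of $K$ we have $y\geq0$ and, by \eqref{rates},
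\begin{gather*}
a^-S^-\leq aS\leq a^+S^+,\qquad a^-I^-\leq aI\leq a^+I^+,\\
b^-H^-\leq bH\leq b^+H^+ .
\end{gather*}
On the faces of $K$, equations \eqref{model}, \eqref{obs} and \eqref{err} reduce to
\begin{align*}
S=0:&\quad \dot S=\mu_h,\\
I=1:&\quad {-\dot I}=\mu_v,\\
H^-=0:&\quad \dot H^-=y,\\
I^-=0:&\quad \dot I^-=b^-H^-+\ell_-y,\\
e_h=0:&\quad \dot e_h=0,\\
e_S=0:&\quad \dot e_S=\pm k_\pm S\,(a^\pm I^\pm-aI),\\
e_v=0:&\quad \dot e_v=\pm(1-I)(b^\pm H^\pm-bH)\\
&\qquad\qquad\pm\ell_\pm I\,(aS-a^\mp S^\mp).
\end{align*}
Every right-hand side is nonnegative, so $K$ is invariant.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th2}}

Fix a sign and drop the subscript $\pm$. By Theorem \ref{th1}, \eqref{K} holds at all times. In particular the errors and $V$ are nonnegative, and $M>0$. Variation of constants in
\[
\dot S=\mu_h-(\mu_h+aI)S,\quad \tfrac{d}{dt}(1-I)=\mu_v-(\mu_v+bH)(1-I)
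\]
gives $S>0$ and $I^-\leq I<1$ for $t>0$. This proves the assertion on $\rho$.

{\em The identity.} Take $t>0$ at which \eqref{model} and \eqref{obs} hold, and add equations \eqref{err} with weights $1,\rho,\omega$. By \eqref{gain}, the product $S^\mp I^\pm$ gets the coefficient $\pm\xi$, so
\begin{align*}
\dot V+\mu_hV={}&R-\rho\gamma e_h-\omega(\mu_v-\mu_h)e_v\\
&\pm\xi\,(S^\mp I^\pm-SI)\\
&\pm\omega b^\pm\big[(1-I^\pm)H^\pm-(1-I)H\big],
\end{align*}
where
\begin{align*}
R:={}&\big(k|a^\pm-a|+\omega\ell|a-a^\mp|\big)SI\\
&+\omega|b^\pm-b|(1-I)H\ \leq\ F .
\end{align*}
The two differences of products are
\begin{align*}
\pm(S^\mp I^\pm-SI)&=Se_v-I^\pm e_S,\\
\pm\big[(1-I^\pm)H^\pm-(1-I)H\big]&=(1-I)e_h-H^\pm e_v .
\end{align*}
Hence
\begin{multline}
\label{id}
\dot V+\mu_hV=R-\xi I^\pm e_S-\big[\omega M-\xi S\big]e_v\\
-\big[\rho\gamma-\omega b^\pm(1-I)\big]e_h .
\end{multline}

{\em The bound.} Since $0<S\leq S^+$, the second entry in \eqref{xi} gives $\xi\leq\omega M/(S+\omega I^\pm)$, that is,
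\[
\omega M-\xi S\geq\omega\,\xi I^\pm .
\]
Since $I^-\leq I$, definition \eqref{rho} and the first entry in \eqref{xi} give
\begin{equation}
\label{last}
\rho\gamma-\omega b^\pm(1-I)\geq\rho(\gamma-\varepsilon)\geq\rho\,\xi I^\pm ,
\end{equation}
unless $\varepsilon>\gamma$ and $I^\pm(t)=0$, a case settled below. The right-hand side of \eqref{id} is therefore at most $F-\xi I^\pm V$. Thus $\dot V+\delta V\leq F$ almost everywhere. Both $F$ and, by \eqref{gain}, $\delta$ are locally integrable. Multiplying by $e^{\int_0^t\delta}$ and integrating yields \eqref{bound}.

{\em The case $\varepsilon>\gamma$, $I^\pm(t)=0$.} The statement in \cite{AB} allows this case, although the proof there does not treat it. It suffices to show that $b^\pm e_h=0$ at time $t$. The last term of \eqref{id} is then $-\rho\gamma e_h\leq0=-\rho\xi I^\pm e_h$, which is all that \eqref{last} was used for.

Suppose $b^\pm(t)>0$. A nonnegative function that vanishes at $t>0$ and is differentiable there has derivative zero. So $0=\dot I^\pm=b^\pm H^\pm+\ell y$, whence $H^\pm=0$. For the upper sign, this forces $H=0$. For the lower sign, $ka^-\geq\xi=\omega M/S^+>0$, so $a>0$. Then $0=\dot H^-=aSI$ gives $I=0$, and $0=\dot I=bH$ gives $H=0$. For both signs, $e_h=0$.
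\hfill$\blacksquare$

\end{document}
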